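# Expressive Actors Overfit: Optimistic Natural Policy Gradient Fails in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic optimistic actor-critic method pairs a natural policy gradient (NPG) actor with a clipped least-squares critic that carries a UCB bonus and is refit on all past data. In linear MDPs, its analysis is blocked by the covering number of the actor's policies. Existing guarantees therefore modify the algorithm or pay for the dimension of the actor. We prove that this obstruction is real. For every step size and every polylogarithmic bonus coefficient, we construct a fixed linear MDP of horizon $4$ and dimension $\mathcal O(\log^2K)$ on which the regret over $K$ episodes is $K/\operatorname{polylog}K$. The actor memorizes the replay buffer, and the critic loses its optimism. No larger bonus restores $\widetilde{\mathcal O}(\sqrt K)$ regret, and a parametric actor pays a polynomial price in its dimension even with zero projection error. Finally, we show that an inflated bonus gives $\widetilde{\mathcal O}(K^{3/4})$ regret, and that this exponent is exact under adversarial rewards.

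## 1 Introduction

Actor-critic methods alternate between evaluating a policy and improving it. The simplest version that explores strategically adds an upper confidence bonus to a least-squares critic and updates the actor by NPG (Kakade, 2001). This method, which we call *optimistic NPG*, has $\widetilde{\mathcal O}(\sqrt K)$ regret in tabular MDPs (Shani et al., 2020) and in linear mixture MDPs (Cai et al., 2020). In linear MDPs, the same critic with a greedy actor also has $\widetilde{\mathcal O}(\sqrt K)$ regret (Jin et al., 2020). Whether the analysis of optimistic NPG extends to linear MDPs is stated as unknown by Liu et al. (2023).

The difficulty is that the actor's logits are a sum of all past clipped critics. The policies then form a class too large for the usual uniform concentration argument. A sequence of works changes the algorithm to avoid this class (Table 1). Closest to ours, Lin et al. (2026) project the actor onto log-linear policies of dimension $d_x$. Their approximation assumption favors a large $d_x$, whereas their off-policy bound grows with $d_x$. Recent rate-optimal methods for adversarial linear MDPs also use different algorithms (Kulkarni et al., 2026; Levy et al., 2026; Liu et al., 2026). To our knowledge, no result shows that the original method needs any repair. This leads to our question:

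*Can an NPG actor really overfit its replay buffer in a linear MDP?*

**Table 1.** Dependence of the regret on $K$ and $d_x$. Polynomial factors in $d_\phi$, $H$ and $\log|\mathcal A|$ are omitted.

| Reference | Change to optimistic NPG | Regret |
|---|---|---|
| Zhong and Zhang (2023) | batched updates | $\widetilde{\mathcal O}(K^{3/4})$ |
| Sherman et al. (2024) | warm-up, rare bonus updates | $\widetilde{\mathcal O}(\sqrt K)$ |
| Cassel and Rosenberg (2024) | feature contraction, restarts | $\widetilde{\mathcal O}(\sqrt K)$ |
| Tan et al. (2025) | critic for $Q^\star$, rare switching, restarts | $\widetilde{\mathcal O}(\sqrt K)$ |
| Lin et al. (2026) | projection onto $d_x$ features | $\widetilde{\mathcal O}(\sqrt{d_xK}+K\varepsilon_{\rm proj})$ |
| Theorem 5.1 | none (standard bonus) | $\ge K/\operatorname{polylog}K$ |
| Corollary 5.1, Theorem 5.2 | none (best bonus) | $\Omega(K^{1/2+c})$ and $\widetilde{\mathcal O}(K^{3/4})$ |
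| Theorems 5.2 and 5.3 | none (best bonus, adversarial rewards) | $\widetilde\Theta(K^{3/4})$ |

We show that it can, through the following contributions.

**Contribution 1.** In Sections 4 and 5.1, we construct a linear MDP on which every iterate of optimistic NPG is $1/\operatorname{polylog}K$-suboptimal. The rewards are fixed and deterministic, and the initial state is fixed. Hence, with a bonus of the standard size, the method does not have sample complexity polynomial in $d_\phi$, $H$, $\log|\mathcal A|$ and $1/\epsilon$.

**Contribution 2.** We deduce that no step size and bonus make the method rate-optimal. The same instance shows that a polynomial dependence on $d_x$ is necessary for the projected actor of Lin et al. (2026) with their UCB critic.

**Contribution 3.** In Sections 5.2 and 5.3, we study larger bonus coefficients $\alpha$. The unmodified method attains regret $\widetilde{\mathcal O}(K/\alpha+\alpha\sqrt K)$. Under adversarial rewards, the setting of Cai et al. (2020), both terms are tight.

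## 2 Preliminaries

**Finite-Horizon Linear MDP.** An MDP with horizon $H$, finite action set $\mathcal A$ and initial state $s_1$ is *linear* with known features $\phi(s,a)\in\mathbb R^{d_\phi}$ if
$$\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\upsilon_h\in[0,1].$$
We require $\|\phi\|\le1$, $\|\upsilon_h\|\le\sqrt{d_\phi}$, and $\|\int V\,\mathrm d\psi_h\|\le\sqrt{d_\phi}$ for every $V$ with values in $[0,1]$ (Jin et al., 2020).

**Learning Objective.** The learner plays $\pi_1,\dots,\pi_K$ and incurs $\mathrm{Reg}_K=\sum_k[V_1^\star(s_1)-V_1^{\pi_k}(s_1)]$.

**Adversarial Rewards.** In this variant, used only in Sections 5.2 and 5.3, an adversary chooses linear rewards $r_{k,h}$ after seeing the first $k-1$ trajectories. They are revealed after episode $k$. Regret is measured against the best fixed policy in hindsight.

## 3 Optimistic Actor-Critic with a Fully Expressive Actor

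> **Algorithm 1: Optimistic NPG.** Input: step size $\eta>0$ and bonus coefficient $\alpha$. Let $\pi_1$ be uniform. For $k=1,\dots,K$:
>
> 1. Collect one trajectory with $\pi_k$. Write $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$.
> 2. Set $\widehat V_{k,H+1}=0$. For $h=H,\dots,1$, compute
> $$\Lambda_{k,h}=I+\sum_{i\le k}\phi_{i,h}\phi_{i,h}^\top,\qquad \widehat w_{k,h}=\Lambda_{k,h}^{-1}\sum_{i\le k}\phi_{i,h}\big[r_h(s_{i,h},a_{i,h})+\widehat V_{k,h+1}(s_{i,h+1})\big],$$
> $$\widehat Q_{k,h}=\operatorname{Clip}_{[0,H-h+1]}\big(\phi^\top\widehat w_{k,h}+\alpha\|\phi\|_{\Lambda_{k,h}^{-1}}\big),\qquad \widehat V_{k,h}(s)=\langle\pi_{k,h}(\cdot\mid s),\widehat Q_{k,h}(s,\cdot)\rangle .$$
> 3. Set $\pi_{k+1,h}(\cdot\mid s)\propto\pi_{k,h}(\cdot\mid s)\exp(\eta\widehat Q_{k,h}(s,\cdot))$.

Under adversarial rewards, the regression target is $\widehat V_{k,h+1}$ alone, and $r_{k,h}$ is added inside the clip.

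The projected actor (PNPG) of Lin et al. (2026) uses logits $x(s,a)^\top\theta$ with $\theta\in\mathbb R^{d_x}$ and fits step 3 by regression on a coreset. When the fit is exact, their off-policy method with the UCB critic is Algorithm 1.

**Deficits.** We measure estimates from the top of the clipping range. With the step $h$ left implicit, define
$$\ell_k(s,a)=H-h+1-\widehat Q_{k,h}(s,a),\qquad \ell_k(s)=H-h+1-\widehat V_{k,h}(s),\qquad L_k(s,a)=\sum_{i<k}\ell_i(s,a).$$
We call these the *deficits* and the *cumulative deficit*. All are nonnegative.

**Action Types.** In our instances, the actions at a state fall into at most three *types*, and actions of one type have identical features. If types $a$ and $a'$ contain $m_a$ and $m_{a'}$ actions, the total probability of type $a$ satisfies
$$\pi_k(a\mid s)\le\frac{m_a}{m_{a'}}\exp\big(-\eta[L_k(s,a)-L_k(s,a')]\big).\tag{1}$$

## 4 Instantiating the Hard MDP: An Actor That Memorizes Its Buffer

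We describe the mechanism in Section 4.1, define the MDP in Section 4.2, and state its properties in Section 4.3.

### 4.1 The Mechanism

Two actions, *left* and *right*, lead to the same distribution over many states called *cells*. Each is sampled $n\gg\alpha^2$ times. The feature of an optimal action contains their difference. This has no effect on its true value, but its estimate contains the difference of two sample means. The bonus covers this difference unless the actor can tell the two samples apart.

The actor learns to do so through two effects. First, NPG keeps playing an action for a while after its estimate drops, so a state's estimated value has a short dip, or *pulse*. Each left sample continues to its own state, called a *tag*, and different tags pulse at different times. Second, a pulse moves the regression weights in the direction of the sampled cell that preceded that tag. Clipping hides this movement at every other cell. The accumulated logits thus record exactly which cells were in the left sample.

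A final pulse then lowers the value of the unrecorded cells only, and the optimal action is underestimated. Clipping prevents any later surplus from offsetting this deficit. We repeat the construction on $\log_2K$ time scales.

### 4.2 Construction

Fix $\eta>0$ and $10\le\alpha\le K^{1/4}$. Throughout, $K$ exceeds an absolute constant, and $o(1)$ is uniform in $\eta$ and $\alpha$. Set
$$R=\lceil\log_2K\rceil,\quad n=\lceil(\alpha\log K)^2\rceil,\quad \tau=\max\{1,1/\eta\},\quad T_j=2^jn^{122}\tau,$$
$$\zeta=n^{-4},\quad\gamma=n^{-5},\quad\Delta=n^{-133},\quad b(N)=(N+4)^{-1/2},\quad\sigma=\tfrac12\sqrt{1+\alpha^2\zeta^2}.$$
Note that $n\le K$ and $\alpha^2R/n=o(1)$. The exponents only serve to separate scales.

**States and Actions.** Let $H=4$ and $|\mathcal A|=K^8$. The states are a *hub* (the initial state), a *sink*, two *anchors*, a *fork*, and $R$ disjoint *modules*. Each module has a *gate*, $n^3$ cells, $n^3$ tags, a *trigger* and a *clock*. In the order listed below, two types have sizes $(K^8-1,\,1)$, and three types have sizes $(K^8-K^4-1,\,K^4,\,1)$.

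**Features.** We specify vectors $\varphi$ of norm at most $2$ and set $\phi=\varphi/2$. Algorithm 1 is then equivalent to using $\varphi$ with regularizer $4I$.

The hub, the sink, and the first type at the fork, called *bad*, each use a private coordinate vector. Their rewards are $0$, $1$ and $1-\Delta$. The sink and the bad type lead to the sink. The third type at each gate, called *stop*, has the sink's feature.

Every other pair has feature and reward
$$\varphi=(1-\rho)e_1+\rho e_0+v,\qquad r=1-\rho,$$
with $\rho$ and $v$ given in Table 2. The coordinates $e_0,e_1$ are shared. Each module has seven coordinates $f_\bullet$ of its own, and a further block of dimension $\lceil1300\log K\rceil$. This block contains unit vectors $z_x$, one per cell, with
$$|z_x^\top z_{x'}|\le1/10\qquad(x\ne x').$$
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

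**Table 2.** The remaining state-action types. The module index $j$ is shown only in the second row.

| State (step) | Type | $v$ | $\rho$ | Next state |
|---|---|---|---|---|
| the two anchors | | $0$ | $0$ and $1$ | sink |
| fork (2) | good | $\frac1R\sum_j(f^j_{\rm right}-f^j_{\rm left})$ | $0$ | sink |
| gate (2) | left | $f_{\rm left}$ | $\alpha b(n)+n^{-2}$ | uniform cell |
| | right | $f_{\rm right}$ | $\alpha b(n)+n^{-2}$ | uniform cell |
| cell $x$ (3) | write | $f_{\rm write}+\zeta z_x$ | $\alpha b(n)+n^{-2}$ | uniform tag |
| | rest | $f_{\rm cell}$ | $\alpha b(n)+n^{-38}$ | sink |
| | probe | $f_{\rm trig}/\alpha+\zeta z_x$ | $\sigma-\zeta^2\gamma/8$ | sink |
| trigger (3) | | $f_{\rm trig}$ | $0$ | sink |
| tag $t\in[n^3]$ (4) | rest | $f_{\rm tag}$ | $\alpha b(n)+n^{-14}$ | sink |
| | probe | $f_{\rm clock}/\alpha$ | $b(t)+\gamma$ | sink |
| clock (4) | | $f_{\rm clock}$ | $0$ | sink |

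**Transitions from the Hub.** At steps $1$, $2$ and $3$, the hub moves to each anchor with probability $1/10$. At step $1$ it moves to the fork with probability $1/2$. It also moves, with small probabilities, to the gates, triggers and clocks. We choose these so that in each episode the gate, trigger and clock of module $j$ are visited, at the steps in Table 2, with probabilities
$$\frac1{n^{86}\tau},\qquad\frac1{n^9T_j},\qquad\frac1{T_j}.$$
Otherwise the hub moves to itself. Each anchor is then visited at each of the steps $2,3,4$ with probability at least $1/50$.

**Linearity.** Assign a signed measure to each coordinate as follows.

- The hub coordinate gets the hub's transition law.
- The sink and bad coordinates, $e_0$ and $e_1$ get $\delta_{\rm sink}$.
- The coordinates $f_{\rm left}$ and $f_{\rm right}$ get $\mathrm{Unif}(\text{cells})-\delta_{\rm sink}$.
- The coordinate $f_{\rm write}$ gets $\mathrm{Unif}(\text{tags})-\delta_{\rm sink}$.
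- All other coordinates get zero.

The reward vector equals $1$ on $e_1$ and the sink coordinate, $1-\Delta$ on the bad coordinate, and $0$ elsewhere. These choices reproduce all transitions and rewards. Passing from $\varphi$ to $\phi$ doubles the parameters. The norm conditions hold after padding with zeros to four times the dimension. Thus $d_\phi=\mathcal O(\log^2K)$ depends only on $K$.

### 4.3 Behavior of the Actor and the Critic

We first analyze a *scripted run*, continued for infinitely many episodes. Its actor and critic are updated by Algorithm 1, but its actions are prescribed:

- The fork plays bad.
- Each gate plays left on its first $n$ visits, right on the next $n$, and stop afterwards.
- A cell plays write when reached by left, and rest when reached by right.
- Tags play rest.

We will show that Algorithm 1 follows this script with high probability.

Let $k_0=n^{82}\tau$ and $k_1=2n^{88}\tau$. Within a module, write $T=T_j$. Let $g_i$ and $c_t$ be the episodes of the $i$-th gate visit and the $t$-th clock visit. Let $c^\star$ be the episode of the first trigger visit.

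**Definition 4.1 (Good Event).** The event $\mathcal E$ consists of the following conditions.

1. For all $k\ge k_0$, each anchor has at least $k/100$ samples at each of the steps $2,3,4$.
2. In every module, the $2n$ sampled cells are distinct, and so are the $n$ sampled tags.
3. In every module, each of the first $2n+1$ waiting times of the gate, the first $n^3+1$ of the clock, and the first of the trigger lies between $n^{-4}$ and $n$ times its mean.

On $\mathcal E$,
$$k_0\le g_1,\qquad g_{2n}\le k_1,\qquad n^{-4}T\le c_t\le n^4T\ \ (t\le n^3),\qquad n^5T\le c^\star\le n^{10}T.\tag{2}$$

**Lemma 4.1.** $\Pr(\mathcal E)\ge1-8R/n$.

We say that a type *trails* if its cumulative deficit exceeds that of another type at the same state by at least $2n\tau$. By (1), a trailing type has probability at most $K^8e^{-2n}\le e^{-n}$.

The next four lemmas concern the scripted run on $\mathcal E$. All five lemmas are proved in Appendix A. The first removes the shared coordinates from the critic.

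**Lemma 4.2 (Reduced Critic).**

(a) The sink and stop always have deficit zero. The bad type has deficit at most $(\Delta-b(k))_+$.

(b) For $k<k_0$, left, right, write and both rest types have deficit zero.

(c) Let $k\ge k_0$ and $h\in\{2,3,4\}$. Let $v_i$ and $s_i'$ be the vectors $v$ and the next states of the step-$h$ samples from Table 2, and put $B=4I+\sum_iv_iv_i^\top$. Every pair in Table 2 satisfies
$$\ell_k(s,a)=\operatorname{Clip}_{[0,H-h+1]}\big(\xi_k(s,a)\pm n^{-39}\big),\qquad \xi_k(s,a):=\rho-\alpha\|v\|_{B^{-1}}+v^\top B^{-1}\sum_iv_i\,\ell_k(s_i').$$
Here and below, $\pm\varepsilon$ denotes a term of absolute value at most $\varepsilon$.

**Lemma 4.3 (Data Collection).** The following hold in every module.

(a) At tags, rest has deficit zero before $g_n$ and $n^{-14}\pm n^{-39}$ from then on. At cells, rest has deficit zero before $g_{2n}$ and $n^{-38}\pm n^{-39}$ from then on.

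(b) At every cell, write trails for all $k\ge g_{n+1}$.

(c) At every visit to the module, the actor gives the scripted type probability at least $1-4K^{-4}$.

**Lemma 4.4 (Pulses).** For every tag $t$ and every $k\ge k_1$, we have $\ell_k(t)\le1.1\gamma$, and $\ell_k(t)\le2n^{-14}$ unless $c_t\le k<c_{t+1}$. Moreover, $\ell_k(t)\ge0.9\gamma$ for $c_t\le k\le c_t+n^{-14}T$.

**Lemma 4.5 (Memorization).** Every cell $x$ in the left sample has $\ell_k(x)\le1/n$ for all $k\ge k_1$. Every other cell has $\ell_k(x)\ge1/21$ for $c^\star\le k\le c^\star+n^{-34}T$.

Thus the critic's value function separates two samples from the same distribution by a constant, although their confidence widths are $o(1)$.

## 5 Sample Complexity Analysis

### 5.1 Lower Bound with Fixed Rewards

**Theorem 5.1.** Let $K$ exceed an absolute constant. For every $\eta>0$ and $\alpha\in[10,K^{1/4}]$, there is a linear MDP with $H=4$, $|\mathcal A|=K^8$ and $d_\phi=\mathcal O(\log^2K)$ on which, with probability at least $1-1/\log K$, Algorithm 1 satisfies
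$$V_1^\star(s_1)-V_1^{\pi_k}(s_1)\ge(\alpha\log K)^{-270}\qquad\text{for every }k\le K.$$

*Proof.* We use the MDP of Section 4.2 and begin with the scripted run on $\mathcal E$.

**The good action is underestimated.** Fix a module $j$ and an episode $k\in[c^\star,c^\star+n^{-34}T_j]$. Since $k\ge k_1$, every left and right coordinate has exactly $n$ samples. Lemmas 4.2 and 4.5 give
$$R\,\xi_k(\text{fork},\text{good})\ge\frac n{n+4}\cdot\frac1{21}-\frac Rn-\alpha\sqrt{\frac{2R}{n+4}}=\frac1{21}-o(1).$$
The deficit of good is therefore at least $1/n$ throughout this window. By (2),
$$L_k(\text{fork},\text{good})\ge n^{-35}T_j\qquad\text{for all }k\ge2n^{10}T_j.\tag{3}$$

**The actor does not recover.** We claim that
$$\eta\,[L_k(\text{fork},\text{bad})-L_k(\text{fork},\text{good})]\le1\qquad\text{for all }k\le K.\tag{4}$$
First let $k\le2n^{10}T_1=4n^{132}\tau$. If $\eta\le1$, Lemma 4.2(a) bounds the left side by $\eta k\Delta\le4/n$. If $\eta>1$, then $\tau=1$ and $b(k)\ge\Delta$, so bad has had no deficit.

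Every larger $k\le K$ lies in $[2n^{10}T_j,4n^{10}T_j]$ for some $j\le R$. There, the cumulative deficit of bad is at most $4n^{-123}T_j$, which is less than (3). This proves (4). By (1), good has probability at most $e/(K^8-1)$.

**Putting everything together.** Draw the environment's randomness in advance: the moves of the hub, and the successive cells and tags of each module. This determines the scripted run and $\mathcal E$. Run Algorithm 1 with the same draws and independent randomness for its actions.

The two runs have identical policies until Algorithm 1 first plays an unscripted type. On $\mathcal E$, Lemma 4.3(c) and (4) bound the probability of such a play within $K$ episodes by $12K^{-3}$. By Lemma 4.1, the total failure probability is at most $1/\log K$.

The fork is reached with probability $1/2$, and bad loses $\Delta$ there. Hence every $\pi_k$ has suboptimality at least $\Delta/3\ge(\alpha\log K)^{-270}$. $\square$

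**Comparison to Jin et al. (2020).** Suppose $\alpha$ is any fixed polynomial in $d_\phi$, $H$, $\log|\mathcal A|$ and $\log K$. These quantities are fixed before the instance is chosen, so Theorem 5.1 gives $\mathrm{Reg}_K\ge K/\operatorname{polylog}K$. In terms of accuracy, no iterate is $\epsilon$-optimal during $\exp(\epsilon^{-c})$ episodes, for some constant $c>0$. On the same instance, LSVI-UCB has regret $\sqrt K\operatorname{polylog}K$.

The next result covers every bonus and includes parametric actors. It is proved in Appendix B.

**Corollary 5.1.** Let $K$ exceed an absolute constant, and let $d_x\ge\log^{50}K$ be an integer. For every $\eta>0$ and $\alpha\ge0$, there is a linear MDP with $H$, $|\mathcal A|$ and $d_\phi$ as above, together with policy features of dimension $d_x$, such that PNPG with exact regression has zero projection error and, with probability at least $1-1/\log K$,
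$$\mathrm{Reg}_K\ge\tfrac12\sqrt K\,\min\{d_x^{1/10},\,K^{1/550}\}.$$
In particular, Algorithm 1 has worst-case regret $\Omega(K^{1/2+1/550})$ for every choice of $\eta$ and $\alpha$.

**Comparison to Lin et al. (2026).** With the UCB critic and zero projection error, they prove $\mathrm{Reg}_K=\widetilde{\mathcal O}\big(H^2\sqrt{(d_\phi^3+d_\phi d_x)K}\big)$. Corollary 5.1 shows that neither a sharper analysis nor another choice of $\eta$ and $\alpha$ can make the dependence on $d_x$ polylogarithmic.

### 5.2 Upper Bound with an Inflated Bonus

**Theorem 5.2.** There is an absolute constant $C$ such that the following holds. Let $\delta\in(0,1)$, $\iota=\log(2d_\phi HK|\mathcal A|/\delta)$ and $\alpha_0=CHd_\phi^{3/2}\iota^2$. For $\alpha\in[\alpha_0,K]$, set $\eta=\alpha/(\alpha_0HK)$. In every linear MDP, with fixed or adversarial rewards, Algorithm 1 satisfies with probability at least $1-\delta$
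$$\mathrm{Reg}_K\le\widetilde{\mathcal O}\Big(\frac{d_\phi^{3/2}H^3K}{\alpha}+\alpha H\sqrt{d_\phi K}\Big).$$
For large $K$, the choice $\alpha=H\sqrt{d_\phi}K^{1/4}$ gives $\widetilde{\mathcal O}(d_\phi H^2K^{3/4})$.

*Proof Sketch.* The logits are $\eta K$ times a convex combination of clipped critics. Sparse approximation and chaining bound the regression error by $\eta K\operatorname{poly}(d_\phi,H,\iota)\|\phi\|_{\Lambda_{k,h}^{-1}}$. The step size is chosen so that the bonus covers this error. See Appendix C. $\square$

Theorems 5.1 and 5.2 together show that the cost of a small bonus is $K/\alpha^{\Theta(1)}$, up to polynomial factors in $d_\phi$, $H$ and logarithms.

### 5.3 Matching Lower Bound with Adversarial Rewards

**Theorem 5.3.** Let $K$ exceed an absolute constant. For every $\eta>0$ and $\alpha\ge10$, there is a linear MDP with adversarial rewards, $H=3$, and $|\mathcal A|$ and $d_\phi$ as above, on which, with probability at least $1-1/K$, Algorithm 1 satisfies
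$$\mathrm{Reg}_K\ge\max\Big\{\frac K{\alpha\log^7K},\ \frac12\min\{K,\alpha\sqrt K\}\Big\}=\widetilde\Omega(K^{3/4}).$$

*Proof Sketch.* The adversary sees the left sample, so tags are unnecessary. It writes the Fourier expansion of the sample's indicator into the logits, using the clip as a ReLU. This produces a margin of $\widetilde\Omega(K/\sqrt n)$, and one pulse passes that margin to the good action as a deficit. See Appendix D. $\square$

**Comparison to Zhong and Zhang (2023).** They obtain the exponent $3/4$ by batching the updates. Theorems 5.2 and 5.3 show that the unbatched method has exactly this exponent under adversarial rewards.

## 6 Conclusion

We showed that an unrestricted NPG actor can memorize its replay buffer in a fixed, exactly specified linear MDP, and that this destroys the optimism of its critic. Overfitting through adaptive reuse of a sample is familiar from adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015). In Theorem 5.1, the algorithm's own updates take the role of the adaptive analyst.

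Our lower bounds concern the UCB critic with unit regularization and clipping at $H-h+1$. They use polynomially many actions, which the bounds in Table 1 charge only logarithmically. It remains open whether randomized critics, such as the Langevin critic of Lin et al. (2026), suffer the same failure. The exact exponent for fixed rewards also remains open, between $1/2+1/550$ and $3/4$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
- Q. Cai, Z. Yang, C. Jin, Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.
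- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- S. Kakade. A natural policy gradient. NeurIPS, 2001.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
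- M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.
- H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári. Optimistic natural policy gradient: a simple efficient policy optimization framework for online RL. arXiv:2305.11032, 2023.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
- U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024.
- K. Tan, W. Fan, Y. Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710, 2025.
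- H. Zhong, T. Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. NeurIPS, 2023.

## A Analysis of the Scripted Run

### A.1 Good Event (Proof of Lemma 4.1)

The moves of the hub are independent across episodes. By Chernoff's bound, condition 1 fails with probability at most $6\sum_{k\ge k_0}e^{-k/400}\le1/n$.

In one module, a collision has probability at most $\big[\binom{2n}2+\binom n2\big]/n^3\le3/n$.

A geometric waiting time is below $n^{-4}$ times its mean with probability at most $n^{-4}$. It is above $n$ times its mean with probability at most $e^{1-n}$. Condition 3 involves at most $2n^3$ waiting times per module, so it fails in one module with probability at most $4/n$. A union bound over the modules completes the proof. $\square$

### A.2 Reduced Critic (Proof of Lemma 4.2)

**Part (a).** Consider a private coordinate with $N\ge0$ samples, all with target $y\le3$. Its unclipped estimate is
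$$y-\frac{4y}{N+4}+\alpha b(N)\ge y+(\alpha-6)\,b(N)\ge y+b(N).\tag{5}$$
Backward induction over $h=4,3,2$ shows that the sink and stop have deficit zero. For bad, apply (5) with $y=3-\Delta$ and $N\le k$.

**Part (b).** Discard the three private coordinates, which are orthogonal to all features in Table 2. Let $\Lambda=4I+\sum_i\varphi_i\varphi_i^\top$ and $w^\circ=(H-h+1)e_1+(H-h)e_0$, so that $\|w^\circ\|\le4$. The target of sample $i$ is $\varphi_i^\top w^\circ-\ell_k(s_i')$. Hence the deficit before clipping equals
$$\rho+\varphi^\top\Lambda^{-1}y-\alpha\|\varphi\|_{\Lambda^{-1}},\qquad y:=4w^\circ+\sum_i\varphi_i\ell_k(s_i').\tag{6}$$

For $k<k_0$, no module has been visited. So $y=4w^\circ$, and $\|y\|_{\Lambda^{-1}}\le8$. The types in (b) have $\|\varphi\|_{\Lambda^{-1}}\ge\|v\|/2\ge1/2$. Thus (6) is at most $\rho-(\alpha-8)/2\le0$.

**Part (c).** Each coordinate $f_\bullet$ belongs to exactly one type played by the script, and that type has a fixed $\rho$. Let $F$ map $f_\bullet$ to the corresponding vector $(1-\rho)e_1+\rho e_0$, and map the $z$-blocks to zero. Then $\|F\|^2\le7R$, and every module sample has feature $(Fv_i,v_i)$. With $G=\sum_iv_iv_i^\top$,
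$$\Lambda=\begin{pmatrix}D+FGF^\top&FG\\GF^\top&B\end{pmatrix}.$$
Here $D$ consists of the regularizer and the anchor samples, so $D\succeq(k/100)I$.

The Schur complement is $S=D+F(G-GB^{-1}G)F^\top\succeq D$. Block inversion gives
$$\Lambda^{-1}=\begin{pmatrix}0&0\\0&B^{-1}\end{pmatrix}+US^{-1}U^\top,\qquad U=\begin{pmatrix}I\\-B^{-1}GF^\top\end{pmatrix}.$$
The last term has norm at most $100(1+7R)/k\le n/k$.

At one step, at most $2nR$ samples have a next state other than the sink. Hence $\|y\|\le16+8nR\le n^2$. Dropping $US^{-1}U^\top$ turns (6) into $\xi_k(s,a)$ and changes it by at most
$$2n^3/k+2\alpha\sqrt{n/k}\le n^{-39},$$
because $k\ge n^{82}$ and $\alpha^2\le n$. $\square$

### A.3 Data Collection (Proof of Lemma 4.3)

The matrix $B$ is diagonal, apart from one block per module spanned by $f_{\rm write}$ and the $z$-coordinates. Suppose write has been played at cells $x_1,\dots,x_N$, with $N\le n$. Put
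$$Z=(z_{x_i}^\top z_{x_l})_{i,l},\qquad M=(4I+\mathbf 1\mathbf 1^\top+\zeta^2Z)^{-1},\qquad M_0=\frac14\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N+4}\Big).$$
Since $M_0=(4I+\mathbf 1\mathbf 1^\top)^{-1}$ and $\|Z\|\le n$, we have $\|M\|\le1/4$ and $\|M-M_0\|\le n\zeta^2$.

Let $\boldsymbol\ell\in[0,1]^N$ list the current deficits of the sampled tags. For $v$ in this block and $q=(v^\top v_i)_i$, the Woodbury identity gives
$$v^\top B^{-1}\sum_iv_i\boldsymbol\ell_i=q^\top M\boldsymbol\ell,\qquad\|v\|_{B^{-1}}^2=\tfrac14\big(\|v\|^2-q^\top Mq\big).\tag{7}$$

**A common formula.** Let $a$ be left, right, write or a rest type. Let $N$ be its number of plays, and write its $\rho$ as $\alpha b(n)+\theta$. For $k\ge k_0$,
$$\xi_k(s,a)=\theta-\alpha\,[b(N)-b(n)]+\frac1{N+4}\sum_{i=1}^N\ell_k(s_i'),\tag{8}$$
where the sum runs over the plays of $a$. This is exact except for write, where there is an additional error $\mathcal O(n^{-5})$.

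To check this for write at $x$, note that $q=\mathbf 1+\zeta^2\kappa$ with $\kappa_i=z_x^\top z_{x_i}$. Replacing $(q,M,\|v\|^2)$ by $(\mathbf 1,M_0,1)$ changes each expression in (7) by $\mathcal O(n^2\zeta^2)$. The results are $\sum_i\boldsymbol\ell_i/(N+4)$ and $b(N)^2$. The bonus therefore changes by $\mathcal O(\alpha n^2\zeta^2/b(n))=\mathcal O(n^{-5})$.

For $N<n$ we have $\alpha[b(N)-b(n)]\ge n^{-3/2}$. Together with Lemma 4.2, this yields two rules.

- **Rule 1.** While $N<n$, the type has deficit zero, provided its sampled next states have deficits at most $8K^{-4}$.
- **Rule 2.** Once $N=n$, each of left, right and write has deficit at least $n^{-2}/2$ forever.

The rest types lead to the sink, so Rule 1 and (8) prove (a).

We now work backward through the steps. By (1), a type with zero cumulative deficit limits each type listed after it to probability $2K^{-4}$.

**Tags.** For $k\le g_n$, rest has zero cumulative deficit, and so probability at least $1-2K^{-4}$. This covers all visits to tags. For $k<g_n$, every tag has deficit at most $2K^{-4}$.

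**Cells.** By Rule 1, write has deficit zero before $g_n$. It thus has probability at least $1-4K^{-4}$ for $k\le g_n$. For $k\ge g_{n+1}$, Rule 2 and (a) give
$$L_k(x,\text{write})-L_k(x,\text{rest})\ge\big(n^{-2}/2-2n^{-38}\big)(k-g_n)\ge2n\tau,$$
because $k-g_n\ge k_0$. This proves (b). For $g_{n+1}\le k\le g_{2n}$, rest has zero cumulative deficit, and so probability at least $1-4K^{-4}$. Consequently, all cells have deficit at most $8K^{-4}$ when $k<g_n$ or $g_{n+1}\le k<g_{2n}$.

**Gate.** By Rule 1, left has deficit zero before $g_n$. Right has no samples before $g_{n+1}$, so it has deficit zero before $g_{2n}$. By Rule 2, left trails stop from $g_{n+1}$ on, and right trails stop from $g_{2n+1}$ on. The scripted type therefore has probability at least $1-4K^{-4}$ at every visit. This proves (c). $\square$

### A.4 Pulses (Proof of Lemma 4.4)

Let $N$ be the number of clock visits so far. For $k\ge k_0$,
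$$\xi_k(t,\text{probe})=\gamma+b(t)-b(N).$$
If $N<t$, then $b(N)-b(t)\ge\frac12(n^3+4)^{-3/2}\ge2\gamma$. So probe has deficit zero on $[k_0,c_t)$, deficit $\gamma\pm n^{-39}$ on $[c_t,c_{t+1})$, and deficit at least $\gamma/2$ afterwards. Together with Lemma 4.3(a), this gives both upper bounds for $k<c_{t+1}$.

For $k\ge c_{t+1}$, use $k-c_t\ge n^{-4}T$ and $c_t\le n^4T$:
$$L_k(t,\text{probe})-L_k(t,\text{rest})\ge\frac\gamma2(k-c_t)-2n^{-14}k\ge\frac{n^{-9}T}3-2n^{-10}T\ge2n\tau .$$
Thus probe trails, and $\ell_k(t)\le n^{-14}+n^{-39}+e^{-n}\le2n^{-14}$.

Finally, let $c_t\le k\le c_t+n^{-14}T$. This window ends before $c_{t+1}$. In it,
$$L_k(t,\text{rest})\ge\tfrac12n^{-14}c_t\ge\tfrac12n^{-18}T,\qquad L_k(t,\text{probe})\le k_0+2n^{-19}T.$$
Thus rest trails, and $\ell_k(t)\ge(1-e^{-n})(\gamma-n^{-39})\ge0.9\gamma$. $\square$

### A.5 Memorization (Proof of Lemma 4.5)

Let $k\ge k_1$, so that the left sample $x_1,\dots,x_n$ is complete. Fix a cell $x$, and let $\kappa_i=z_x^\top z_{x_i}$. Let $N$ be the number of trigger visits so far. Applying (7) with $q=\zeta^2\kappa$ gives
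$$\xi_k(x,\text{probe})=\sigma-\sqrt{b(N)^2+\frac{\alpha^2}4\big(\zeta^2-\zeta^4\kappa^\top M\kappa\big)}+\zeta^2\Big(\kappa^\top M\boldsymbol\ell-\frac\gamma8\Big).\tag{9}$$

**Before the trigger.** When $N=0$, the square root is $\sigma\pm n^{-14}$. This error is $o(\zeta^2\gamma)$, since $\zeta^2\gamma=n^{-13}$.

The sampled tags are distinct. By Lemma 4.4, there is an index $i$ such that every entry of $\boldsymbol\ell$ other than $\boldsymbol\ell_i$ is at most $2n^{-14}$, and $\boldsymbol\ell_i\le1.1\gamma$. The other entries contribute at most $n^{-13}=o(\gamma)$ to $\kappa^\top M\boldsymbol\ell$. Replacing $M$ by $M_0$ in the remaining term costs $\mathcal O(n^{3/2}\zeta^2\gamma)=o(\gamma)$. Hence
$$\xi_k(x,\text{probe})=n^{-13}\Big[\frac{\boldsymbol\ell_i}{4\gamma}(\kappa_i-\bar\kappa)-\frac18+o(1)\Big],\qquad\bar\kappa:=\frac1{n+4}\sum_l\kappa_l .$$
The sampled cells are distinct, so $|\bar\kappa|\le0.1+1/n$. There are two cases.

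- If $x\ne x_i$, then $\kappa_i-\bar\kappa\le0.21$. The bracket is below $-0.06$, and probe has deficit zero.
- If $x=x_i$, then $0.89\le\kappa_i-\bar\kappa\le1.11$. The deficit of probe is at most $n^{-13}$, and it is at least $n^{-13}/20$ whenever $\boldsymbol\ell_i\ge0.9\gamma$.

Every pulse window of Lemma 4.4 lies in $[k_1,c^\star)$. Deficits before $k_1$ are at most $2$. Therefore
$$L_{c^\star}(x,\text{probe})\ \begin{cases}\ge n^{-27}T/20&\text{if }x\text{ is in the left sample},\\ \le2k_1&\text{otherwise.}\end{cases}\tag{10}$$
In comparison, Lemma 4.3(a) and (2) give, at every cell,
$$\tfrac12n^{-33}T\le L_{c^\star}(x,\text{rest})\le2n^{-28}T.\tag{11}$$

**After the trigger.** For $k\ge c^\star$, we have $b(N)\le1/\sqrt5$. By (9), $\xi_k(x,\text{probe})=\frac12-b(N)+o(1)$. So probe has deficit in $[1/20,1]$ at every cell.

**Conclusion.** Write trails throughout, by Lemma 4.3(b).

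Let $x$ be in the left sample. Before $c^\star$, rest and probe both have deficit at most $n^{-13}$. At $c^\star$, probe trails by (10) and (11), and the gap only grows afterwards. Hence $\ell_k(x)\le n^{-13}+4e^{-n}\le1/n$ for all $k\ge k_1$.

Let $x$ be any other cell, and let $c^\star\le k\le c^\star+n^{-34}T$. Since $T\ge2n^{122}\tau$,
$$L_k(x,\text{probe})\le2k_1+n^{-34}T\le3n^{-34}T.$$
By (11), rest trails. Thus $\ell_k(x)\ge(1-2e^{-n})/20\ge1/21$. $\square$

## B Arbitrary Bonuses and Parametric Actors (Proof of Corollary 5.1)

We use two auxiliary MDPs. Each has one state, rewards only at step $H$, a bad type of size $K^8-1$, and one good action.

**Small bonus.** Let $\alpha<10$. Give bad the feature $e_0$ and reward $0.9$. Give good the feature $e_1/25$ and reward $1$. The norm conditions hold because $d_\phi\ge626$. Until good is played at step $H$, its estimate is $\alpha/25<0.4$, while that of bad is at least $0.45$. Its probability therefore stays at most $K^{-8}$. With probability at least $1-K^{-7}$ it is never played at that step, and $\mathrm{Reg}_K\ge K/20$.

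**Large bonus.** Let $\alpha\ge10$. Use the features $e_0,e_1$ and the rewards $1-\Delta',1$, where $\Delta'=\min\{1,(\alpha-1)/\sqrt{K+1}\}$. Each unclipped estimate exceeds its reward by at least $(\alpha-1)/\sqrt{K+1}$. Both are therefore always clipped to $1$, and the policy at step $H$ stays uniform. This gives
$$\mathrm{Reg}_K\ge\tfrac12\min\{K,\alpha\sqrt K\}.\tag{12}$$
The same holds when the rewards are revealed to the learner.

**Putting everything together.** Let $\bar\alpha=\min\{d_x^{1/10},K^{1/550}\}$. For $\alpha<10$, use the first MDP. For $\alpha>\bar\alpha$, use the second. Otherwise, Theorem 5.1 gives
$$\mathrm{Reg}_K\ge K^{1-270/550}\log^{-270}K\ge\bar\alpha\sqrt K.$$

The last MDP has at most $6+5R(n^3+1)\le n^4\le d_x$ state-type pairs, because $\alpha\log K\le d_x^{0.12}$. In each of the three MDPs, add unreachable single-type states until there are exactly $d_x$ such pairs. Let $x(s,a)$ be the indicator vector of the pair, and let the coreset contain one action from each pair. Every $\widehat Q_{k,h}$ is constant on types, so the regression reproduces the NPG logits exactly. Hence PNPG coincides with Algorithm 1. $\square$

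## C Proof of the Upper Bound (Theorem 5.2)

We combine Maurey's sampling argument (Pisier, 1981) with chaining (Dudley, 1967). Write $d=d_\phi$ and $W=\eta HK=\alpha/\alpha_0\in[1,K]$. The implicit constants below do not depend on $C$.

**Covering the value functions.** Fix a step $h$. Let $\mathcal Q$ be the class of functions on the unit ball of $\mathbb R^d$ of the form
$$u\mapsto\operatorname{Clip}_{[0,H-h+1]}(u^\top w+\alpha\|u\|_M),\qquad\|w\|\le3H\sqrt{dK},\quad0\preceq M\preceq I.$$
It contains zero and, in both reward models, every $\widehat Q_{k,h}$. Its members are $(3H\sqrt{dK}+\alpha)$-Lipschitz.

The logit function of $\pi_{k,h}$ is $W/H$ times the average of $K$ members of $\mathcal Q$, after padding with zeros. Fix $\varepsilon\in[1/(2K),1]$. Draw $q$ of these members independently and uniformly, and form $W/H$ times their average.

Apply Hoeffding's inequality on a Euclidean net of the ball of logarithmic size $\mathcal O(d\iota)$, and extend to the ball by Lipschitz continuity. For some $q=\mathcal O(W^2d\iota/\varepsilon^2)$, there is a draw that approximates the logits uniformly within $\varepsilon/2$. Now replace each drawn function, and $\widehat Q_{k,h}$ itself, by an element of an $H\varepsilon/(2W)$-cover of $\mathcal Q$ (Lemma E.2).

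Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So every $\widehat V_{k,h}$ is within $3H\varepsilon$ of a member of a deterministic class $\mathcal V_\varepsilon$ with
$$\log|\mathcal V_\varepsilon|=\mathcal O(W^2d^3\iota^2/\varepsilon^2).$$

**Chaining.** Take $\varepsilon_l=2^{-l}$ for $l=0,\dots,\lceil\log_2K\rceil$, and let $V^{(l)}$ be the corresponding approximation of $\widehat V_{k,h+1}$. Put $V^{(-1)}=0$. The increment $V^{(l)}-V^{(l-1)}$ has supremum norm at most $9H\varepsilon_l$. It lies in a deterministic class of logarithmic size $\mathcal O(W^2d^3\iota^2/\varepsilon_l^2)$.

Apply Lemma E.1 to all such increments, with a union bound over levels and steps. Each level contributes $\mathcal O(HWd^{3/2}\iota)$. The remainder has supremum norm at most $3H/K$ and contributes at most $6H/\sqrt K$. Hence, with probability at least $1-\delta/2$, for all $k$ and $h$,
$$\Big\|\sum_{i\le k}\phi_{i,h}\big[\widehat V_{k,h+1}(s_{i,h+1})-\mathbb P_h\widehat V_{k,h+1}(s_{i,h},a_{i,h})\big]\Big\|_{\Lambda_{k,h}^{-1}}=\mathcal O(HWd^{3/2}\iota^2).$$

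**Putting everything together.** The true regression parameter has norm at most $H\sqrt d$. The ridge bias is therefore at most $H\sqrt d\,\|\phi\|_{\Lambda_{k,h}^{-1}}$. For $C$ large enough, the total regression error is at most $\alpha\|\phi\|_{\Lambda_{k,h}^{-1}}$. Lemma E.3 then gives
$$\mathrm{Reg}_K\le\frac{H^2K\log|\mathcal A|}W+\frac{H^2W}2+\mathcal O\big(\alpha H\sqrt{dK\iota}\big).$$
Substituting $W=\alpha/\alpha_0$ proves the theorem. $\square$

## D Proof of the Adversarial Lower Bound (Theorem 5.3)

The second term is (12), and it dominates when $\alpha>K^{1/4}$. It remains to prove the first term for $\alpha\le K^{1/4}$. Keep $n$, $b(\cdot)$ and the convention $\phi=\varphi/2$. Set
$$m=\lceil\log_2(100n)\rceil\le\log K,\qquad\Gamma=\frac K{\sqrt n\log^3K},\qquad\Delta=\frac\Gamma{K\log^2K}.$$
Note that $\Gamma/n\ge K^{1/5}$.

### D.1 Construction

At step $1$, the hub moves to the fork with probability $1/2$, to the sink with probability $1/5$, and to each of two gates, *left* and *right*, with probability $5n/K$. Otherwise it stays at the hub. At step $2$, the hub moves to one of $4m$ anchors, chosen uniformly. The anchors are indexed by $(c,i,y)\in\{p,q\}\times[m]\times\{0,1\}$.

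- The fork has $K^8-1$ *bad* actions and one *good* action.
- Each gate has $K^8-1$ *go* actions, which lead to a uniform cell $x\in\{0,1\}^m$, and one *stop* action.
- Each cell has $K^8-2$ *rest* actions and two actions $p$ and $q$.

All unspecified transitions lead to the sink. The hub, the sink, bad, rest, each anchor and each of the two go types have a coordinate vector as their feature. Stop has the sink's feature. With one further coordinate $f$, which carries zero measure and zero reward, set
$$\varphi(\text{fork},\text{good})=e_{\rm sink}+e_{\rm right}-e_{\rm left},\qquad\varphi(x,c)=\frac1m\sum_{i=1}^me_{c,i,x_i}+\frac f\alpha\quad(c\in\{p,q\}).$$

The adversary assigns a reward in $[0,1]$ to each coordinate other than $f$. This reward is $1$ unless stated otherwise, and it is always the same for the two go types. As in Section 4.2, padding gives a linear MDP.

Split the episodes into five phases. The first four have length $\lfloor K/5\rfloor$. Bad has reward $1-\Delta$ in the fifth. The calculation in (5) shows that bad has no deficit in the first four phases, and cumulative deficit at most $\Gamma/\log^2K$ overall.

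Suppose good has probability at most $e/(K^8-1)$ in every episode. Compare the learner with a policy that plays good. The gates account for at most $20n$ in total value, so
$$\mathrm{Reg}_K\ge\frac{K\Delta}{11}-20n\ge\frac K{\alpha\log^7K}.$$

If $\eta\Gamma\le\log^2K$, this bound on the probability of good follows directly from (1). Assume from now on that $\eta\Gamma>\log^2K$. It suffices to give good a cumulative deficit of $\Gamma/3$ before the fifth phase. By (1), a type that is behind another by $\Gamma/4$ now has probability at most $K^{-4}$.

### D.2 The Adversary

Call the following plays *forbidden*: good, $p$, $q$, stop in phase 1, and go after phase 2. We argue up to the first forbidden play. Each such play will have probability at most $K^{-4}$, so one occurs with probability $\mathcal O(K^{-3})$.

By Chernoff's bound, the following hold with probability $1-o(1/K)$.

- Each gate is visited at least $n/2$ times in phase 1, and at most $3n$ times in phases 1 and 2 together.
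- After phase 2, each anchor has at least $K/(100m)$ samples, and the sink has at least $n$ samples at step 2.
- Draw $3n$ cells in advance for each gate. At most $n/8$ of the right draws coincide with a left draw.

**Phases 1 and 2: collection.** In phase 1, all types at the gates and cells have deficit zero. From phase 2 on, go has reward $0$. Its deficit is then at least $1-\alpha b(n/2)\ge1/2$, so it is behind stop by more than $\Gamma$ after phase 2. The policy at the cells stays uniform during both phases.

Let $X$ be the set of cells sampled from the left gate, and let $\chi=2\cdot\mathbf 1_X-1$. At least $3/4$ of the right sample lies outside $X$.

**Phase 3: writing.** From now on, rest has reward $0$, and hence deficit at least $3/4$. The bonuses of $p$ and $q$ lie in $[\frac12,\frac12+100\alpha^2/K]$.

For $S\subseteq[m]$ and $u\in\{0,\dots,m-1\}$, and also for $(S,u)=(\emptyset,-1)$, define
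$$g_{S,u}(x)=\frac1{2m}\Big(\sum_{i\in S}x_i-u\Big).$$
Give each anchor $(c,i,y)$ of one action $c$ the reward $\frac12-\frac12(y\mathbf 1\{i\in S\}-u/m)\in[0,1]$. Then $c$ has reward $\frac12-g_{S,u}(x)$ at cell $x$. Its deficit is $g_{S,u}(x)_+\pm100\alpha^2/K$.

For $t\in\{0,\dots,m\}$,
$$(-1)^t=1-2t+4\sum_{u=1}^{m-1}(-1)^{u-1}(t-u)_+ .$$
So every parity function is a combination of $m+1$ functions $g_+$, with absolute coefficients summing to at most $8m^2$. By Parseval's identity, the absolute Fourier coefficients of $\chi$ sum to at most $2^{m/2}\le\sqrt{200n}$. Therefore
$$\Gamma\chi=\sum_l\lambda_l(g_l)_+,\qquad\sum_l|\lambda_l|\le8m^2\sqrt{200n}\,\Gamma\le K/6,$$
with at most $(m+1)2^m$ terms. This is a hypercube version of the $\widetilde{\mathcal O}(\sqrt n)$ total-weight bound for memorization by Bubeck et al. (2020).

For each $l$, the adversary applies $g_l$ for $\lfloor|\lambda_l|\rfloor$ episodes, to $p$ if $\lambda_l>0$ and to $q$ otherwise. The rounding and bonus errors total $\mathcal O(mn+\alpha^2)=o(\Gamma)$. At the end of the phase,
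$$L_k(x,p)-L_k(x,q)=\Gamma\chi(x)\pm\Gamma/8 .$$
The deficits of $p$ and $q$ never exceed $1/2$, so rest is behind both by more than $\Gamma$.

**Phase 4: the pulse.** For $\lceil\Gamma\rceil$ episodes, give $p$ reward $0$. Its deficit lies in $[0.49,0.5]$, while that of $q$ is zero. Throughout these episodes, $p$ is behind by at least $\Gamma/4$ on $X$, and $q$ is behind by at least $\Gamma/4$ outside $X$. The cell deficits are thus $o(1)$ on $X$ and at least $0.48$ outside $X$.

The three coordinates in the feature of good each have at least $n/2$ samples. Its bonus and ridge bias are therefore $o(1)$, and its deficit is at least
$$\tfrac34\cdot0.48-o(1)\ge\tfrac13 .$$
Good thus accumulates a deficit of at least $\Gamma/3$, as required. $\square$

## E Technical Tools

**Lemma E.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Fix a step $h$ and a deterministic function $f$ with $\|f\|_\infty\le B$. With probability at least $1-\delta$, for all $k\le K$,
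$$\Big\|\sum_{i\le k}\phi_{i,h}\big[f(s_{i,h+1})-\mathbb P_hf(s_{i,h},a_{i,h})\big]\Big\|_{\Lambda_{k,h}^{-1}}\le B\sqrt{d_\phi\log(1+K)+2\log(1/\delta)} .$$

**Lemma E.2 (Jin et al., 2020, Lemma D.6).** Consider the functions $u\mapsto\operatorname{Clip}(u^\top w+\alpha\|u\|_M)$ on the unit ball of $\mathbb R^d$, with a fixed clipping interval, $\|w\|\le B$ and $0\preceq M\preceq I$. They have an $\varepsilon$-cover in the supremum norm of logarithmic size at most
$$d\log(1+4B/\varepsilon)+d^2\log\big(1+8\sqrt d\,\alpha^2/\varepsilon^2\big).$$

**Lemma E.3 (Regret under Optimism).** Outside an event of probability $\delta$, the following implication holds for Algorithm 1 in both reward models. If, for all $k,h,s,a$, the estimate before adding the bonus and clipping is within $\alpha\|\phi\|_{\Lambda_{k,h}^{-1}}$ of $r_{k,h}+\mathbb P_h\widehat V_{k,h+1}$, then
$$\mathrm{Reg}_K\le\frac{H\log|\mathcal A|}\eta+\frac{\eta H^3K}2+2\alpha H\Big(\sqrt{2d_\phi K\log(1+K/d_\phi)}+\sqrt{2K\log(1/\delta)}\Big).$$

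*Proof.* This is the standard argument of Cai et al. (2020), in the form given by Lin et al. (2026). The hypothesis implies
$$0\le\widehat Q_{k,h}-r_{k,h}-\mathbb P_h\widehat V_{k,h+1}\le2\alpha\|\phi\|_{\Lambda_{k,h}^{-1}}.$$
By the extended value difference lemma, the regret against any policy $\pi$ is at most
$$\sum_{k,h}\mathbb E_\pi\big\langle\pi_h(\cdot\mid s_h)-\pi_{k,h}(\cdot\mid s_h),\widehat Q_{k,h}(s_h,\cdot)\big\rangle+2\alpha\sum_{k,h}\mathbb E_{\pi_k}\|\phi(s_h,a_h)\|_{\Lambda_{k-1,h}^{-1}}.$$
The exponential weights bound, applied at each state, controls the first sum. The Azuma–Hoeffding inequality and the elliptical potential lemma control the second. $\square$
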